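# How the memory of noise affects the Hessian trace in overparameterized models

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a degenerate valley of minima, stochastic gradient descent (SGD) with Hessian-aligned noise lowers the trace of the Hessian. The known limit theorems for this effect draw the noise independently at every step. Here we determine how much dependence the effect can bear. Suppose that correlations decay like $|j-k|^{-\alpha}$, with a matching bound on higher cumulants. For $1/2<\alpha<1$ the correlations need not be summable. We prove that SGD with learning rate $\eta$ nevertheless follows the same gradient flow of the trace as with independent noise, at the same speed, with error $\eta^{\alpha-1/2-o(1)}$. The error exponent is optimal. So is the threshold: at $\alpha=1/2$ there is a problem with two training examples on which SGD increases the trace sevenfold. We also show that among covariances that are functions of the Hessian, only the aligned one is insensitive to long memory.

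## 1 Introduction

The minima of an overparameterized model form valleys, and gradient noise keeps the parameters moving after a valley has been reached. Where it moves them is a basic question about the implicit bias of SGD.

Wei & Schwab (2019) showed that the Hessian trace decreases on average, to leading order in $\eta$, when the noise covariance is proportional to the Hessian. They assume a straight valley with quadratic walls, a stationary state across it, and a fresh minibatch at each step. Blanc et al. (2020) proved a local result for label noise. Damian et al. (2021) proved that label noise reaches approximate stationary points of a sharpness-regularized loss. The closest result to ours is due to Li, Wang & Arora (2022). Building on Katzenberger (1991), they show that on a curved valley SGD converges over $\eta^{-2}$ steps to the gradient flow of the trace. Shalova et al. (2024) treat further kinds of noise injection.

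All of these results use independent draws. For dependent noise, Smith et al. (2021) and Beneventano (2023) compute the mean effect of an epoch of shuffling, and Orvieto et al. (2022) study anticorrelated additive perturbations. Tan et al. (2021) and Lucchi et al. (2022) study exploration and escape under fractional noise. These works do not decide whether the trace flow survives long memory.

In this paper we prove that it does, and we locate the exact point at which it stops doing so (Theorems 1 and 3). Long memory can inflate the variance across the valley from $\eta$ to $\eta^\alpha$. The drift computed by Wei and Schwab is proportional to this variance, so one would expect a much faster motion. A fluctuation-dissipation identity with memory shows that under alignment the excess cancels. Without alignment it does not cancel, and we identify the resulting flow (Theorem 2).

## 2 Main Theorem

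We study the iteration
$$\theta_{k+1}=\theta_k-\eta\nabla L(\theta_k)-\eta\,G(\theta_k)\xi_k,\qquad G=(\nabla g_1,\dots,\nabla g_m).\tag{1}$$
Here $L,g_1,\dots,g_m\in C^\infty(\mathbb R^N)$, and the $\xi_k\in\mathbb R^m$ are centered random vectors whose joint law does not depend on $\eta$. They need not be independent, Markov or stationary.

Minibatch SGD has this form. The $g_a$ are the losses of the $M$ examples, $L$ is their mean, and $\xi_k^a=\mathbf 1\{a\in B_k\}/S-1/M$ for a batch $B_k$ of size $S$. Label noise for the square loss also has this form.

Fix $\alpha\in(0,1)$ and put $r(i)=(1+|i|)^{-\alpha}$. We make three assumptions.

**(A1) Valley.** $\Gamma\subset\mathbb R^N$ is a smooth embedded submanifold of codimension $n\ge1$. It consists of local minima of $L$, and $H=\nabla^2L$ has rank $n$ on it.

**(A2) Alignment.** Each matrix $R_{jk}=\mathbb E\,\xi_j\xi_k^{\mathsf T}$ is symmetric, and $GR_{jk}G^{\mathsf T}=c_{jk}H$ on $\Gamma$ for numbers $c_{jk}$ with $c_{kk}=c>0$.

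**(A3) Memory of exponent $\alpha$.** For every $s\ge2$ there is $C_s$ such that all joint cumulants of order $s$ satisfy
$$\big|\operatorname{cum}(\xi_{k_1}^{a_1},\dots,\xi_{k_s}^{a_s})\big|\le C_s\sum_{\mathcal T}\prod_{\{i,j\}\in\mathcal T}r(k_i-k_j),$$
where $\mathcal T$ runs over the trees on $\{1,\dots,s\}$.

Write $T=\operatorname{tr}\nabla^2L$, and let $\nabla_\Gamma$ be the gradient along $\Gamma$. An event holds *with overwhelming probability* if, for every $D$, its probability is at least $1-\eta^D$ once $\eta$ is small.

**Theorem 1.** *Assume (A1)–(A3) with $\alpha>1/2$. Suppose that the gradient flow of $L$ from $\theta_0$ converges to $Y_0\in\Gamma$, and that the solution of*
$$\dot Y=-\frac c4\nabla_\Gamma T(Y),\qquad Y(0)=Y_0,\tag{2}$$
*exists on $[0,t_*]$. Let $k_0=\eta^{-1}\log^2\eta$. For every $\kappa>0$, with overwhelming probability,*
$$\max_{k_0\le k\le t_*/\eta^2}|\theta_k-Y(\eta^2k)|\le\eta^{\alpha-1/2-\kappa}.$$
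*In particular, simultaneously for all $j\le k$ in this range,*
$$T(\theta_k)-T(\theta_j)=-\frac c4\int_{\eta^2j}^{\eta^2k}|\nabla_\Gamma T(Y(t))|^2\,dt+O(\eta^{\alpha-1/2-\kappa}).$$

The correlations $c_{jk}$ with $j\ne k$ do not appear in (2). For independent noise, (2) is the flow of Li, Wang & Arora, and the error is $\eta^{1/2-o(1)}$. We assume more smoothness than they do and make no attempt to economize on it.

We discuss the assumptions first and then give the proof.

### 2.1 Scope of the Assumptions

#### 2.1.1 The Valley

The valley may be curved, the eigenvectors of $H$ may rotate, and the walls need not be quadratic. No stationary state is assumed.

On $\Gamma$ the kernel of $H$ is the tangent space. We write $P$ for the orthogonal projection onto it, $\Pi=I-P$, and $H^+$ for the pseudoinverse. The nearest-point projection $\pi$ onto $\Gamma$ is smooth near $\Gamma$, and its derivative on $\Gamma$ is $P$.

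#### 2.1.2 Alignment at All Lags

For a sampler that treats all examples alike, (A2) reduces to the usual alignment assumption. Suppose the law of $(B_k)_{k\geq 0}$ is invariant under relabeling the examples. Then $R_{jk}$ commutes with all permutation matrices and annihilates $\mathbf 1$, so it is a multiple of $I-\mathbf 1\mathbf 1^{\mathsf T}/M$. Hence, if $S<M$ and the per-example gradients have covariance $\sigma^2H$ on $\Gamma$ with $\sigma>0$, then (A2) holds with $c=\sigma^2(M-S)/(S(M-1))$.

One exact instance is the square loss when each input occurs with two labels, at distance $\sigma$ on either side of the value fitted on $\Gamma$.

#### 2.1.3 Decay of Memory

For $s=2$, (A3) says $|R_{jk}|\le Cr(j-k)$. The full condition holds in the following cases.

*Gaussian noise with $|R_{jk}|\le Cr(j-k)$.* Higher cumulants vanish. Thus Theorem 1 covers fractional Gaussian noise of every Hurst index below $3/4$.

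*Geometrically strongly mixing noise with uniformly bounded moments of each order.* Order the times and cut at the largest gap $g$. Replace the later variables by an independent copy. This makes the cumulant vanish, and by Davydov's covariance inequality it changes each moment by an amount exponentially small in $g$. The path through the ordered times is a tree of weight at least $r(g)^{s-1}$. So (A3) holds for every $\alpha$. This includes independent sampling, reshuffling and repeated batches.

*Sampling with long memory.* Let $Z_k$ be a centered Gaussian vector sequence with $\operatorname{Cov}(Z_j,Z_k)=r(j-k)I$. It exists because $r$ is a mixture of the functions $e^{-t|i|}$. Let $Z_k'$ be independent standard Gaussian vectors, independent of $Z$. Then every bounded centered sequence $\xi_k=\chi(Z_k+Z'_k)$ satisfies (A3). An example is the sampler that takes the $S$ examples with the largest scores $Z_k^a+Z_k'^a$.

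For this last claim we use the tree formula (Brydges & Kennedy, 1987; Abdesselam & Rivasseau, 1995; see also Abdesselam & Anderson, 2012). It says that if $X_1,\dots,X_s$ are jointly Gaussian with $\operatorname{Cov}(X_i,X_j)=\rho_{ij}I$, and the $f_i$ have bounded derivatives of all orders, then
$$\operatorname{cum}\big(f_1(X_1),\dots,f_s(X_s)\big)=\sum_{\mathcal T}\int\Big(\prod_{\{i,j\}\in\mathcal T}\rho_{ij}\,\nabla_i\!\cdot\!\nabla_j\Big)f_1\otimes\dots\otimes f_s\;d\mu_{\mathcal T}$$
for certain probability measures $\mu_{\mathcal T}$.

Given $Z$, the $\xi_k$ are independent. A conditional cumulant therefore vanishes unless all its times equal one $k$, and it is then a function of $Z_k$ with bounded derivatives of all orders. Apply the law of total cumulance and then the tree formula. Joining equal times by edges of weight $r(0)=1$ gives (A3).

### 2.2 Proof of Theorem 1

Throughout, $\eta$ is small, and $C$ and $c_0$ denote positive constants independent of $\eta$. We write $\Delta x_k=x_{k+1}-x_k$.

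We make two reductions. First, all iterates considered will be shown to stay in a fixed ball. We may therefore cut off $L$ and the $g_a$ outside a larger ball and assume that all their derivatives are bounded.

Second, (A2) gives $\mathbb E|PG\xi_k|^2=0$ on $\Gamma$. By continuity and separability, $\xi_k$ lies almost surely in the subspace $\{v:PGv=0\text{ on }\Gamma\}$. Composing $G$ with the projection onto this subspace, we may assume that $PG=0$ on $\Gamma$.

#### Three lemmas

For $1<p<2$, a sequence $(v_k)$ in a normed space and an integer interval $I$, define
$$\|v\|_{p,I}=\max\Big(\sum_J\Big|\sum_{k\in J}v_k\Big|^p\Big)^{1/p}.$$
The maximum is over partitions of $I$ into intervals $J$. This is a norm, and it is at most $\sum_I|v_k|$. When the $v_k$ are functions, we use $|v|_{\rm Lip}=\sup|v|+\operatorname{Lip}(v)$ inside it.

Divide time into blocks $I_b=[b\ell,(b+1)\ell)$, where $\ell=\lfloor\tau/\eta\rfloor$ and $\tau\in(0,1]$ is a constant. Put
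$$\beta(j)=\lfloor j/\ell\rfloor,\qquad \pi_b=\pi(\theta_{b\ell}),\qquad\delta_b=\theta_{b\ell}-\pi_b.$$

A *$d$-form at $b$* is a finite linear combination of monomials $\xi_{j_1}^{a_1}\cdots\xi_{j_d}^{a_d}$ with deterministic coefficients bounded by
$$C\eta^d\prod_{i=1}^dq^{|b-\beta(j_i)|},$$
for fixed $C$ and $q<1$. In a *smooth $d$-form* the coefficients are functions on $\mathbb R^N$, supported in a fixed compact set, and the bound holds for their $C^2$ norms.

For $y\in\Gamma$, the linearized motion across the valley is
$$z_0=0,\qquad z_{k+1}=(I-\eta H(y))z_k-\eta G(y)\xi_k.\tag{3}$$
Given a tangent vector $\mathbf e$ at $y$, write $H'=\partial_{\mathbf e}H$ and $G'=\partial_{\mathbf e}G$.

**Lemma 1 (block expansion).** *Assume (A1) and $PG=0$. Fix $p\in(1,2)$ and a compact $K\subset\Gamma$. There are constants $\tau,c_1>0$ and $q<1$, and $\mathbb R^N$-valued smooth forms $u_b,U_b,V_b$ at $b$, of degrees $1,2,3$, with the following properties.*

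*(a) For $y\in K$ we have $u_b(y)=z_{b\ell}$. The vector $U_b(y)$ is tangent, and*
$$\mathbf e\cdot U_b(y)=-\eta\sum_{k\in I_b}\Big(\tfrac12z_k^{\mathsf T}H'z_k+z_k^{\mathsf T}G'\xi_k\Big).\tag{4}$$

*(b) Suppose that $|\delta_0|\le\varepsilon\le c_1$, and that $\|\eta\xi\|_{p,I_i}\le c_1\varepsilon$ for $i\le b$. Then $\|U_b\|_{C^2}+\|V_b\|_{C^2}\le C\varepsilon^2$. If also $\pi_0,\dots,\pi_b\in K$, then $|\delta_{b+1}|\le\varepsilon$, we have $|\theta_k-\pi_b|\le C\varepsilon$ for $b\ell\le k\le(b+1)\ell$, and*
$$\Delta\pi_b=U_b(\pi_b)+V_b(\pi_b)+O(\varepsilon^4+\varepsilon^2q^b).\tag{5}$$

**Lemma 2 (moments).** *Assume (A3) and let $d\in\{2,3\}$.*

*(a) If $W$ is a $d$-form, then $|\mathbb EW|\le C\eta^{\alpha\lceil d/2\rceil}$.*

*(b) If $W,W'$ are $d$-forms at $b,b'$, then $|\operatorname{Cov}(W,W')|\le C\eta^{2\alpha}r(b-b')$.*

*(c) Let $\alpha>1/2$, and let $W_b$ be a $d$-form at $b$ for each $b$. For every even $\nu$ and every interval $J$ with $\eta^{2\alpha}|J|\le1$,*
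$$\mathbb E\Big|\sum_{b\in J}(W_b-\mathbb EW_b)\Big|^\nu\le C_\nu(\eta^{2\alpha}|J|)^{\nu/2}.$$

**Lemma 3 (Young's estimate).** *Let $I=[k_1,k_2)$. For $k\in I$, let $v_k:\Omega\to\mathbb R^d$ be bounded and Lipschitz on $\Omega\subset\mathbb R^d$, and let $x_k\in\Omega$. The point $x_{k_2}\in\mathbb R^d$ is arbitrary. Then*
$$\Big|\sum_{k\in I}\big(v_k(x_k)-v_k(x_{k_1})\big)\Big|\le C_p\|v\|_{p,I}\|\Delta x\|_{p,I}.\tag{6}$$
*If moreover $\Delta x_k=v_k(x_k)+s_k$ and $C_p\|v\|_{p,I}\le1/2$, then*
$$\|\Delta x-s\|_{p,I}\le2\|v\|_{p,I}\Big(1+C_p\sum_I|s_k|\Big).\tag{7}$$

The three lemmas are proved in the Appendix. Lemma 3 is a discrete version of the estimate of Young (1936), in the nonlinear form of Catellier & Gubinelli (2016). Related estimates are used for averaging with fractional noise by Hairer & Li (2020). Lemma 2 follows the diagram method of Breuer & Major (1983), where $\alpha=1/2$ is the threshold for quadratic functionals of a Gaussian sequence.

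#### Step 1: size of the noise

Choose $0<\kappa<\min\{\alpha/4,(1-\alpha)/2\}$ and set
$$1/p=1/2+\kappa,\qquad\varepsilon=\eta^{\alpha/2-\kappa}.$$

Expand $\mathbb E(\sum_{k\in J}\xi_k^a)^\nu$ in cumulants and apply (A3). Each resulting term is a forest on $\nu$ vertices with no isolated vertex, so it has $E\ge\nu/2$ edges. Summing out the leaves one at a time bounds it by $C|J|^{\nu-\alpha E}\le C|J|^{\nu(1-\alpha/2)}$.

By Markov's inequality and a union bound, with overwhelming probability $|\sum_J\xi_k|\le\eta^{-\kappa/2}|J|^{1-\alpha/2}$ for all intervals $J\subset[0,\eta^{-3}]$. Since $p(1-\alpha/2)\ge1$, this gives
$$\|\eta\xi\|_{p,I}\le\eta^{\kappa/2}\varepsilon\qquad\text{for all }I\subset[0,\eta^{-3}]\text{ with }|I|\le1/\eta.\tag{8}$$
This step is valid for all $\alpha\in(0,1)$.

#### Step 2: only the mean of $U_b$ matters

Now let $\alpha>1/2$. Require also $\kappa<(2\alpha-1)/8$, and put $\Lambda=\eta^{\alpha-1/2-2\kappa}$. Then $\varepsilon\le\Lambda\to0$ and $\varepsilon^4/\eta=\Lambda^2$.

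**Proposition 1.** *Assume (A1), (A3) with $\alpha>1/2$, and $PG=0$. Let $X$ be a smooth tangent vector field on $\Gamma$. Let $Y$ solve $\dot Y=X(Y)$ on $[0,t_*]$ in the relative interior of $K$. Suppose that $\eta^2\ell\le h\to0$ and that, on $K$,*
$$\mathbb EU_b=hX+\Delta S_b+\mathcal E_b,\qquad|S_b|_{\rm Lip}\le C\eta^\alpha,\qquad\mathcal E:=\sum_{b\le t_*/h}\sup_K|\mathcal E_b|\to0.$$
*Then there is an event of overwhelming probability, not depending on $\theta_0$ or $Y$, on which $|\theta_0-Y(0)|\le\varepsilon$ implies*
$$|\theta_k-Y(hk/\ell)|\le C(\Lambda+h+\mathcal E)\qquad\text{whenever }hk/\ell\le t_*.$$

*Proof.* There are $O(1/\eta)$ blocks. Let $N_b=U_b+V_b-\mathbb E(U_b+V_b)$. Apply Lemma 2(c) to the values and first derivatives of $U_b$ and $V_b$ at the points of an $\eta^2$-net of their support. Take a union bound over the net and over all intervals $J$ of blocks.

On the event (8), the $C^2$ norm of $\sum_JN_b$ is $O(1/\eta)$, by Lemmas 1(b) and 2(a). Passing from the net to all points therefore costs $O(\eta)$. So with overwhelming probability
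$$\Big|\sum_{b\in J}N_b\Big|_{\rm Lip}\le C\eta^{\alpha-\kappa}|J|^{1/2}\qquad\text{for all }J.$$
The sums of $\Delta S_b$ telescope and obey the same bound. Since $|J|^{p/2}\le|J|$, the functions $v_b=N_b+\Delta S_b$ satisfy, over the whole range of blocks,
$$\|v\|_p\le C\eta^{\alpha-\kappa}\eta^{-1/p}=C\Lambda.\tag{9}$$

Lemma 2(a) gives $\mathbb EV_b=O(\eta^{2\alpha})=O(\varepsilon^4)$. Until $\pi_b$ leaves $K$, equation (5) thus reads
$$\Delta\pi_b=v_b(\pi_b)+hX(\pi_b)+\tilde s_b,\qquad\sum_b|\tilde s_b|\le C\Lambda^2+\mathcal E.$$
Apply (7) with $s_b=hX(\pi_b)+\tilde s_b$, for which $\sum|s_b|\le C$. Up to and including the first exit from $K$, we obtain
$$\pi_b=\pi_0+h\sum_{i<b}X(\pi_i)+O(\Lambda+\mathcal E).$$
The sequence $Y(bh)$ satisfies the same relation with error $O(h)$, and $|\pi_0-Y(0)|\le2\varepsilon$. Gronwall's inequality gives $|\pi_b-Y(bh)|\le C(\Lambda+h+\mathcal E)$. This tends to zero, so no exit occurs. Lemma 1(b) covers the steps inside the blocks. ∎

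#### Step 3: a fluctuation-dissipation identity with memory

Fix $y\in K$ and define
$$\Sigma_k=\mathbb E\,z_kz_k^{\mathsf T},\qquad M_k=-\eta\sum_{j<k}c_{jk}(I-\eta H)^{k-1-j}\Pi.$$
The nonzero eigenvalues of $H$ are bounded below on $K$, and $|c_{jk}|\le Cr(j-k)$. Hence $M_k=O(\eta^\alpha)$. The entries of $z_kz_k^{\mathsf T}$ are 2-forms, so also $\Sigma_k=O(\eta^\alpha)$.

From (3),
$$\mathbb E\,z_k\xi_k^{\mathsf T}=-\eta\sum_{j<k}(I-\eta H)^{k-1-j}\Pi\,GR_{jk}.$$
By (A2), this gives $\mathbb E\,z_k(G\xi_k)^{\mathsf T}=M_kH$.

Differentiating (A2) along $\mathbf e$ gives $G'R_{jk}G^{\mathsf T}+GR_{jk}G'^{\mathsf T}=c_{jk}H'$. The two terms on the left are transposes of each other. They therefore have the same trace against any symmetric matrix, and
$$\mathbb E\,z_k^{\mathsf T}G'\xi_k=\tfrac12\operatorname{tr}(H'M_k).$$
Substituting in (4),
$$\mathbb E\,\mathbf e\cdot U_b=-\frac\eta2\sum_{k\in I_b}\operatorname{tr}\big(H'(\Sigma_k+M_k)\big).\tag{10}$$

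Next take second moments in (3). By induction $\Sigma_k$ commutes with $H$, and
$$\Sigma_{k+1}=(I-\eta H)^2\Sigma_k-2\eta(I-\eta H)HM_k+\eta^2cH.$$
All these matrices vanish on the tangent space. Multiplying by $H^+/(2\eta)$ and rearranging gives the exact identity
$$\Sigma_k+M_k=\frac{\eta c}2\Pi-\frac1{2\eta}H^+\Delta\Sigma_k+\frac\eta2H(\Sigma_k+2M_k).\tag{11}$$

For independent noise in a stationary state, $M_k=\Delta\Sigma_k=0$, and (11) is the relation of Yaida (2019) used by Wei and Schwab. With memory, $\Sigma_k$ and $M_k$ can each be of order $\eta^\alpha\gg\eta$. The drift (10) involves only their sum.

Differentiating $HP=0$ gives $PH'P=0$, so $\operatorname{tr}(H'\Pi)=\partial_{\mathbf e}T$. Define the tangent field $S_b$ by
$$\mathbf e\cdot S_b=\tfrac14\operatorname{tr}(H'H^+\Sigma_{b\ell}).$$
Since $\Sigma_{b\ell}=\mathbb E\,u_bu_b^{\mathsf T}$, Lemma 2(a) gives $|S_b|_{\rm Lip}\le C\eta^\alpha$. Inserting (11) in (10) yields
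$$\mathbb EU_b=-\eta^2\ell\,\frac c4\nabla_\Gamma T+\Delta S_b+O(\eta^{1+\alpha}).$$

Take $K$ to be a compact neighborhood in $\Gamma$ of the path (2). Proposition 1 applies with $h=\eta^2\ell$ and $\mathcal E=O(\eta^\alpha)$. So every start within $\varepsilon$ of $Y_0$ tracks (2) with error $C\Lambda$.

#### Step 4: reaching the valley

Let $\phi(t)$ be the gradient flow of $L$ from $\theta_0$. Near $Y_0$, (A1) gives
$$\langle\theta-\pi(\theta),\nabla L(\theta)\rangle\ge c_0|\theta-\pi(\theta)|^2,\qquad|\nabla L(\theta)|\le C|\theta-\pi(\theta)|.$$
It follows that $|\phi(t)-Y_0|\le Ce^{-c_0t}$.

By Step 1 of Appendix A.1, the map that performs one block of (1) has bounded first and second derivatives in the starting point and the noise. At $Y_0$ with zero noise, its derivative in the starting point is $(I-\eta H)^\ell$, which has norm at most one. A noiseless block differs from gradient flow by $O(\eta)$. On the event (8), the errors $d_b=|\theta_{b\ell}-\phi(\eta b\ell)|$ therefore satisfy
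$$d_0=0,\qquad d_{b+1}\le(1+Ce^{-c_0b}+Cd_b)\,d_b+C\eta^{\kappa/2}\varepsilon.$$

Let $b_0=\lfloor k_0/\ell\rfloor=O(\log^2\eta)$. Induction gives $d_b\le Cb_0\eta^{\kappa/2}\varepsilon$ for $b\le b_0$, and so $|\theta_{b_0\ell}-Y_0|\le\varepsilon$.

The noise shifted by $b_0\ell$ satisfies (A2) and (A3) with the same $c$ and $C_s$. The event in Proposition 1 does not depend on the starting point, so Step 3 applies from the random point $\theta_{b_0\ell}$. The time shift changes $Y$ by $O(\eta\log^2\eta)$. Since $\kappa$ can be taken arbitrarily small, the first claim of Theorem 1 follows. The second follows from $\frac d{dt}T(Y)=-\frac c4|\nabla_\Gamma T(Y)|^2$. ∎

## 3 Optimization Dynamics with Noise beyond Alignment

Wei and Schwab also consider covariances that are other functions of the Hessian. For these, long memory changes both the time scale and the quantity that decreases. Below, a function of $H$ acts on the nonzero eigenvalues and is zero on the kernel.

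**Theorem 2.** *Assume (A1) and (A3) with $\alpha>1/2$. Let $R_{jk}=\rho(|j-k|)I$, where $\rho(0)=1$ and $i^\alpha\rho(i)\to a>0$. Suppose that $GG^{\mathsf T}=\psi(H)$ on $\Gamma$, with $\psi$ smooth and positive on $(0,\infty)$. Define $\gamma$ and $f$ by*
$$\gamma=a\int_0^\infty s^{-\alpha}e^{-s}ds,\qquad f'(\lambda)=\lambda^{\alpha-2}\big(\psi(\lambda)-\lambda\psi'(\lambda)\big).$$
*Let $\theta_0=Y(0)\in\Gamma$, and let $Y$ solve $\dot Y=-\frac\gamma2\nabla_\Gamma\operatorname{tr}f(H(Y))$ on $[0,t_*]$. Then, in probability,*
$$\max_{k\le t_*\eta^{-1-\alpha}}|\theta_k-Y(\eta^{1+\alpha}k)|\to0.$$

*Proof.* We have $PG=0$. Put $\Phi_k=\eta\sum_{i=1}^k\rho(i)(I-\eta H)^{i-1}\Pi$. Then $\mathbb E\,z_k\xi_k^{\mathsf T}=-\Phi_kG$, and the computation of Step 3 gives
$$\mathbb E\,\mathbf e\cdot U_b=-\frac\eta2\sum_{k\in I_b}\Big(\operatorname{tr}(H'\Sigma_k)-\operatorname{tr}\big(\Phi_k\,\partial_{\mathbf e}\psi(H)\big)\Big),$$
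$$\Sigma_{k+1}=(I-\eta H)^2\Sigma_k+2\eta(I-\eta H)\Phi_k\psi(H)+\eta^2\psi(H).$$

Write $o_k$ for any term of size $o(1)+O(e^{-c_0\eta k})$, uniformly in $k$ and on $K$. Riemann summation gives $\eta^{-\alpha}\Phi_k=\gamma H^{\alpha-1}+o_k$. The difference $D_k=\eta^{-\alpha}\Sigma_k-\gamma H^{\alpha-2}\psi(H)$ then satisfies $D_{k+1}=(I-\eta H)^2D_k+\eta o_k$ on the normal space, so $D_k=o_k$.

The matrix $H^{\alpha-1}$ is scalar on each eigenspace of $H$. Hence $\operatorname{tr}(H^{\alpha-1}\partial_{\mathbf e}\psi(H))=\operatorname{tr}(H^{\alpha-1}\psi'(H)H')$. With $h=\eta^{1+\alpha}\ell$ we obtain
$$\mathbb EU_b=-h\,\frac\gamma2\nabla_\Gamma\operatorname{tr}f(H)+h\big(o(1)+O(e^{-c_0b})\big).$$
Apply Proposition 1 with $S_b=0$. ∎

**Corollary 2.1 (The role of alignment).** *The function $f$ is constant if and only if $\psi(\lambda)$ is proportional to $\lambda$. For isotropic noise across the valley, $\psi=1$, the limit is gradient ascent on $\sum_i\lambda_i^{\alpha-1}$. For $\psi(\lambda)=\lambda^s$ with $s>1$, it is gradient ascent on $\sum_i\lambda_i^{s+\alpha-1}$.*

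This is read off from the formula for $f'$. With independent noise, Wei and Schwab find that these two covariances decrease the determinant and $\sum_i\lambda_i^s$, respectively. Thus for every $s>1$, long memory turns flattening into sharpening. A superlinear relation between noise and curvature has been reported by Zhang, Yang & Tu (2026).

## 4 Extended Analysis

### 4.1 Optimality of the Threshold and the Rate in Toy Models

In both models $\theta=(x,y)$, $\Gamma=\{x=0\}$ and $\theta_0=0$. Assumptions (A1) and (A2) hold with $c=1$ by direct computation, and (A3) holds by Section 2.1.3.

**Theorem 3.**

*(a) Let $0<\alpha\le1/2$, and take*
$$L=\tfrac12e^{2y}x^2+\tfrac\mu4x^4,\qquad g=e^yx,\qquad\xi_k=\operatorname{sign}(Z_k+Z_k'),$$
*with scalar $Z,Z'$ as in Section 2.1.3. This is SGD with batch size one on the two losses $L\pm g$. If $\mu$ is a large enough absolute constant, then with probability tending to one there is $k\le\eta^{-1-2\alpha}\le\eta^{-2}$ with $x_k=o(1)$ and $T(\theta_k)>7\,T(\theta_0)$.*

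*(b) Let $1/2<\alpha<1$. Take $L=x^2/2$, $g_1=x\cos y$, $g_2=x\sin y$, and Gaussian noise with $R_{jk}=r(j-k)I$. There is $c_0>0$ such that, for every small $\eta$ and some $k\in[k_0,\eta^{-2}]$,*
$$\mathbb P\big(|\theta_k-Y(\eta^2k)|\ge c_0\eta^{\alpha-1/2}\big)\ge c_0.$$

*Proof of (a).* The iteration is
$$\Delta x_k=-\eta(e^{2y_k}x_k+\mu x_k^3+e^{y_k}\xi_k),\qquad\Delta y_k=x_k\Delta x_k+\eta\mu x_k^4.$$
It implies the exact identity
$$y_k-\tfrac12x_k^2=\sum_{j<k}\Big(\eta\mu x_j^4-\tfrac12(\Delta x_j)^2\Big).\tag{12}$$

Let $n_*=\lfloor\eta^{-1-2\alpha}/10\rfloor$, and let $\sigma$ be the first $k$ with $|y_k|>1$. Work on the event (8). Lemma 1(b), with $K=\{0\}\times[-2,2]$, gives $|x_k|\le C\varepsilon$ for $k\le\min(\sigma,n_*)$.

Since $\eta^2n_*\le1/10$, the negative terms in (12) sum to at most $e^2/20+o(1)<0.4$ in this range. So if $\sigma\le n_*$, then $y_\sigma>1$ and $T(\theta_\sigma)\ge e^{2y_\sigma}>7=7\,T(\theta_0)$.

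It remains to show that $\mathbb P(\sigma>n_*)\to0$. If $\sigma>n_*$, then (12) gives $\eta\mu\sum_{k<n_*}x_k^4\le1.4$, and hence
$$\frac1{n_*}\sum_{k<n_*}x_k^4\le\frac{15}\mu\,\eta^{2\alpha}.\tag{13}$$

Put $w=\lfloor1/\eta\rfloor$ and $W_k=\eta\sum_{k\le j<k+w}\xi_j$ for $k<n_*-w$. On each such window, $\sum_j\eta|\nabla L(\theta_j)|\le C\varepsilon$. By (7) and (8), $\|\Delta\theta\|_p\le C\varepsilon$ there. Then (6) gives $\eta\sum_je^{y_j}\xi_j=e^{y_k}W_k+O(\varepsilon^2)$. Summing $\Delta x_j$ over the window,
$$e^{-1}|W_k|\le|x_k|+|x_{k+w}|+e^2\eta\sum_{k\le j<k+w}|x_j|+O(\varepsilon^2).$$
Take the root mean square over $k$. Using (13), $e(2+e^2)<26$ and $\varepsilon^2=o(\eta^{\alpha/2})$, we get
$$\big(\operatorname{avg}_kW_k^2\big)^{1/2}\le\big(26\,(15/\mu)^{1/4}+o(1)\big)\,\eta^{\alpha/2}.\tag{14}$$

On the other hand, the arcsine formula for Gaussian signs gives $\mathbb E\xi_j\xi_k\ge r(j-k)/4$. Hence $\mathbb EW_k^2\ge\eta^\alpha/5$. Each $W_k^2$ is a 2-form at $\beta(k)$, and the number of blocks before $n_*$ tends to infinity. By Lemma 2(b), the variance of $\operatorname{avg}_kW_k^2$ is $o(\eta^{2\alpha})$. So $\operatorname{avg}_kW_k^2\ge\eta^\alpha/6$ with probability tending to one. For large $\mu$ this is incompatible with (14). ∎

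*Proof of (b).* Here $Y\equiv0$. Since $H'=0$, equation (10) gives $\mathbb EU_b=0$. The iteration is invariant under $(x,\xi)\mapsto(-x,-\xi)$. The coefficients $Q_3$ and $D_2$ in Appendix A.1 therefore vanish, and $V_b=0$.

Let $b_*=\lfloor1/(\eta^2\ell)\rfloor$. The proof of (9) gives $\|U\|_p\le C\Lambda$, and then (5) and (7) give $\|\Delta\pi\|_p\le C\Lambda$. By (6) and (4), with overwhelming probability
$$y_{b_*\ell}=W+O(\Lambda^2),\qquad W=\sum_{b<b_*}\mathbf e\cdot U_b(0)=\eta^2\sum_{j<k<b_*\ell}(1-\eta)^{k-1-j}\xi_j^1\xi_k^2,$$
where $\mathbf e=(0,1)$ and the superscripts denote coordinates.

All terms in the expansion of $\mathbb EW^2$ are nonnegative. Keeping those whose four times lie in one block gives
$$\mathbb EW^2\ge c_0\,b_*\,\eta^4\ell^{4-2\alpha}\ge c_0'\,\eta^{2\alpha-1}.$$
Lemma 2(c) gives $\mathbb EW^4\le C\eta^{4\alpha-2}$. Since $\Lambda^2=o(\eta^{\alpha-1/2})$, the Paley–Zygmund inequality finishes the proof. ∎

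### 4.2 Trace Evolution over Long Times

The monotonicity of the trace persists far beyond $\eta^{-2}$ steps.

**Corollary 1.1.** *In Theorem 1, suppose that $K=\{y\in\Gamma:T(y)\le T(Y_0)+1\}$ is compact. For all $\zeta,D>0$, with overwhelming probability,*
$$T(\theta_k)\le T(\theta_j)+\zeta\qquad\text{for all }k_0\le j\le k\le\eta^{-D}.$$

*Proof.* We may assume $\zeta<1/2$. By a union bound, the event of Proposition 1 with $t_*=1$ holds for the noise shifted to every block boundary before $\eta^{-D}$. The constants are uniform over starting points in $\{T\le T(Y_0)+1/2\}$. Lemma 1(b) preserves $|\delta_b|\le\varepsilon$, so the proposition can be restarted from $Y(0)=\pi_b$.

By Sard's theorem, choose finitely many regular values of $T|_\Gamma$ that divide $[\min_KT,\,T(Y_0)+1/2]$ into pieces shorter than $\zeta/4$. For each such level $a$, compactness shows that the flow (2) maps $\{T\le a\}$ into $\{T\le a-c_0\}$ at all times in $[1/2,1]$.

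So if $T(\pi_b)\le a$, the same holds $\lfloor1/h\rfloor$ blocks later, and $T\le a+o(1)$ in between. By iteration, $T\le a+o(1)$ until step $\eta^{-D}$.

Apply this first at block $b_0$, with the least level above $T(Y_0)$. This keeps $T(\pi_b)\le T(Y_0)+1/4$ throughout. Then apply it at the block $b$ containing $j$, with the least level above $T(\pi_b)$. ∎

## 5 Conclusion

Under Hessian alignment, the decrease of the trace requires neither independent minibatches nor summable correlations. It holds, with unchanged direction and speed, for every memory exponent $\alpha>1/2$, and it can be reversed at $\alpha=1/2$. The other covariances $\psi(H)$ do not share this robustness. We have not identified the limiting dynamics on a general valley for $\alpha\le1/2$. Our constants depend on the dimension and on the smallest nonzero eigenvalue of the Hessian.

## A Appendix

### A.1 Proof of Lemma 1

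This proof uses Lemma 3, which is proved independently in A.3.

**Step 1: the block map is uniformly smooth.** For $\omega=(\omega_0,\dots,\omega_{\ell-1})$ and $k\le\ell$, let $F_k(\theta,\omega)$ be the result of the steps $\theta\mapsto\theta-\eta\nabla L(\theta)-G(\theta)\omega_j$ for $j=0,\dots,k-1$. We measure $\omega$ in the norm $\|\cdot\|_p$.

We claim that for small $\tau$, the derivatives of $F_k$ of orders $1$ to $5$ are bounded on $\mathbb R^N\times\{\|\omega\|_p\le\tau\}$, uniformly in $k$ and $\eta$. This is a discrete counterpart of the smoothness of the Itô map (Li & Lyons, 2006).

Take $|\tilde\theta|\le1$ and $\|\tilde\omega\|_p\le\tau$. Let $\mathcal J_k$ be the list of derivatives of orders $0,\dots,5$ at $s=0$ of $s\mapsto F_k(\theta+s\tilde\theta,\omega+s\tilde\omega)$. The chain rule gives
$$\mathcal J_0=(\theta,\tilde\theta,0,\dots,0),\qquad\Delta\mathcal J_k=\eta\Psi_0(\mathcal J_k)+\Psi_1(\mathcal J_k)\omega_k+\Psi_2(\mathcal J_k)\tilde\omega_k.$$
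The maps $\Psi_i$ depend only on $L$ and the $g_a$. They are bounded and Lipschitz on $\Omega=\mathbb R^N\times\{v\in\mathbb R^{5N}:|v|\le2\}$.

The functions on the right side thus have $\|\cdot\|_p$ norm at most $C\tau$. By (7), $|\mathcal J_k-\mathcal J_0|\le2C\tau$ up to and including the first exit from $\Omega$. For small $\tau$ there is no exit. This bounds all directional derivatives, and polarization proves the claim.

**Step 2: Taylor expansion.** Let $y$ range over a compact neighborhood of $K$ in $\Gamma$. For $\zeta=(\delta,\omega)$, put $\tilde F=F_\ell(y+\Pi(y)\delta,\omega)$. At $\zeta=0$ its value is $y$ and its derivative is $A\delta+B\omega$, where
$$A=(I-\eta H)^\ell\Pi,\qquad B\omega=-\sum_{j<\ell}(I-\eta H)^{\ell-1-j}G\omega_j.$$
Both terms are normal to $\Gamma$, and $\|A\|\le q_0<1$ uniformly. Since $D\pi(y)=P$, Taylor's theorem gives
$$\pi(\tilde F)-y=Q_2[\zeta,\zeta]+Q_3[\zeta,\zeta,\zeta]+O(|\zeta|^4),\tag{15}$$
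$$\tilde F-\pi(\tilde F)=A\delta+B\omega+D_2[\zeta,\zeta]+O(|\zeta|^3),\tag{16}$$
with symmetric multilinear maps $Q_2,Q_3,D_2$. By Step 1 the remainders are uniform, and all five coefficients have uniformly bounded $C^2$ norms in $y$.

Extend the coefficients to $\mathbb R^N$ by composing with $\pi$ and multiplying by a fixed cutoff that takes values in $[0,1]$ and equals one on $K$. The $C^2$ bounds and the inequality $\|A\|\le q_0$ persist. By the product rule, $\|A^i\|_{C^2}\le Cq_1^i$ for a fixed $q_1\in(q_0,1)$.

**Step 3: the forms.** Let $\omega^b=(\eta\xi_k)_{k\in I_b}$. Define functions of $y$ by $u_0=w_0=0$ and
$$\zeta_b=(u_b,\omega^b),\qquad u_{b+1}=Au_b+B\omega^b,\qquad w_{b+1}=Aw_b+D_2[\zeta_b,\zeta_b],$$
$$U_b=Q_2[\zeta_b,\zeta_b],\qquad V_b=2Q_2[\zeta_b,(w_b,0)]+Q_3[\zeta_b,\zeta_b,\zeta_b].$$

A sequence with one nonzero entry has $\|\cdot\|_p$ norm equal to the size of that entry. The coefficient of $\xi_j^a$ in $\zeta_b$ therefore has $C^2$ norm at most $C\eta q_1^{b-\beta(j)}$, and it vanishes if $\beta(j)>b$.

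For $\beta(j)\le\beta(k)<b$, the coefficient of $\xi_j^a\xi_k^{a'}$ in $w_b$ has $C^2$ norm at most
$$C\eta^2\sum_{\beta(k)\le i<b}q_1^{b-i}q_1^{i-\beta(j)}q_1^{i-\beta(k)}\le C\eta^2q_1^{b-\beta(j)}\le C\eta^2q^{b-\beta(j)}q^{b-\beta(k)},$$
where $q=\sqrt{q_1}$. Hence $u_b,U_b,V_b$ are smooth forms of degrees $1,2,3$.

**Step 4: proof of (a).** On $K$, the recursion for $u_b$ consists of $\ell$ steps of (3), so $u_b=z_{b\ell}$.

Run block $b$ from $y+su_b$ with noise $s\xi$. Write the iterates as $y+sz_k+s^2\tilde z_k+O(s^3)$. Then $\tilde z_{b\ell}=0$ and
$$\tilde z_{k+1}=(I-\eta H)\tilde z_k-\eta\Big(\tfrac12\nabla^3L[z_k,z_k]+\sum_a\xi_k^a\,\nabla^2g_a\,z_k\Big).$$
Since $z_k$ is normal, $\pi(y+sz_k)=y$ for small $s$. The projection of the iterate is therefore $y+s^2P\tilde z_k+O(s^3)$. Comparison with (15) gives $U_b=P\tilde z_{(b+1)\ell}$. Taking the inner product with $\mathbf e$ and using $H\mathbf e=0$ proves (4).

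**Step 5: proof of (b).** The noise bound gives $\|u_i\|_{C^2}\le C\varepsilon$ and $\|w_i\|_{C^2}\le C\varepsilon^2$ for $i\le b+1$. The bound on $U_b$ and $V_b$ follows.

By (16) and induction, $|\delta_{b+1}|\le(q_0+Cc_1)\varepsilon\le\varepsilon$ when $c_1$ is small. Step 1 gives $|\theta_k-\pi_b|\le C\varepsilon$ within the block, and (15) gives $|\Delta\pi_b|\le C\varepsilon^2$.

Put $\varrho_b=\delta_b-u_b(\pi_b)-w_b(\pi_b)$. Moving the argument of $u_{b+1}+w_{b+1}$ from $\pi_b$ to $\pi_{b+1}$ costs $O(\varepsilon^3)$. Replacing $\delta_b$ by $u_b(\pi_b)$ in the $D_2$ term of (16) costs $O(\varepsilon|\varrho_b|+\varepsilon^3)$. Consequently
$$|\varrho_{b+1}|\le(q_0+C\varepsilon)|\varrho_b|+C\varepsilon^3,\qquad\text{so}\qquad|\varrho_b|\le\varepsilon q^b+C\varepsilon^3.$$
Substituting $\delta_b=u_b+w_b+\varrho_b$ in (15) gives $\Delta\pi_b=U_b+V_b+O(\varepsilon|\varrho_b|+\varepsilon^4)$, which is (5). ∎

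### A.2 Proof of Lemma 2

Consider a product of $\nu$ forms at blocks $b_1,\dots,b_\nu$. Each of its monomials has $\nu d$ factors, which we call *positions*, arranged in $\nu$ groups of $d$.

The expectation of a monomial is a sum, over partitions of the positions, of products of cumulants. Singletons contribute zero. If each form is centered first, inclusion-exclusion removes exactly those partitions in which some group is a union of parts.

By (A3), each remaining term is bounded by a finite sum over forests on the positions, with weight $r(j_u-j_v)$ on the edge $\{u,v\}$. These forests have no isolated vertex, so they have at least $\nu d/2$ edges. In the centered case, some edge leaves each group.

Let $b(v)$ be the block index attached to the group of $v$. We claim that, after summing over the times, a forest contributes at most
$$C\prod_{\text{edges }\{u,v\}}\eta^\alpha\,r\big(b(u)-b(v)\big).\tag{17}$$

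To prove this, first fix the block $\beta_v$ containing each time $j_v$. Since $\alpha<1$,
$$\eta\sum_{j\in I_i}r(j-j')\le C\eta^\alpha\,r\big(i-\beta(j')\big)\qquad\text{for all }i,j'.$$
Summing out leaves one at a time gives a factor $C\eta^\alpha r(\beta_u-\beta_v)$ for each edge, and a factor $\eta\ell\le1$ for each root. Next use
$$r(\beta_u-\beta_v)\le r\big(b(u)-b(v)\big)\,(1+|\beta_u-b(u)|)\,(1+|\beta_v-b(v)|)$$
and sum over the $\beta_v$ against the weights $q^{|\beta_v-b(v)|}$. This proves (17).

Part (a) is the uncentered case $\nu=1$. Part (b) is the centered case $\nu=2$.

For (c), we sum (17) over $(b_1,\dots,b_\nu)\in J^\nu$. Regard an edge between groups $i\ne i'$ as the function $\eta^\alpha r(b_i-b_{i'})$ on $J^2$. Regard an edge within group $i$ as the constant function $\eta^\alpha$ of $b_i\in J$. Because $\alpha>1/2$, the sequence $r$ is square summable. Each of these functions therefore has $\ell^2$ norm at most $C\eta^\alpha|J|^{1/2}$.

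Every variable $b_i$ occurs in at least two of the functions. Indeed, an edge leaving group $i$ covers only one of its $d\ge2$ positions, and no position is isolated.

For two or more nonnegative functions of one variable we have $\sum\prod f\le\prod\|f\|_2$. Applying this to $b_1,\dots,b_\nu$ in turn bounds the full sum by the product of the $\ell^2$ norms; this is an instance of the inequality of Finner (1992). There are at least $\nu$ edges and $\eta^\alpha|J|^{1/2}\le1$, so (c) follows. ∎

### A.3 Proof of Lemma 3

Write $v_J=\sum_{k\in J}v_k$. To a partition $k_1=t_0<\dots<t_m=k_2$ associate the sum $\sum_{i<m}v_{[t_i,t_{i+1})}(x_{t_i})$. Deleting an interior point $t_i$ changes it by at most
$$a_i=|v_{[t_i,t_{i+1})}|_{\rm Lip}\;|x_{t_i}-x_{t_{i-1}}|.$$
By Cauchy–Schwarz, $\sum_ia_i^{p/2}\le(\|v\|_{p,I}\|\Delta x\|_{p,I})^{p/2}$. So some $a_i$ is at most $(m-1)^{-2/p}\|v\|_{p,I}\|\Delta x\|_{p,I}$. Start from the finest partition and delete such points until no interior point remains. This proves (6) with $C_p=\sum_{i\ge1}i^{-2/p}<\infty$.

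Now apply (6) on each interval $J$ of a partition of $I$, and use $\sum_J\|v\|_{p,J}^p\le\|v\|_{p,I}^p$. This gives
$$\|\Delta x-s\|_{p,I}\le\|v\|_{p,I}\big(1+C_p\|\Delta x\|_{p,I}\big).$$
Since $\|\Delta x\|_{p,I}\le\|\Delta x-s\|_{p,I}+\sum_I|s_k|$ and $C_p\|v\|_{p,I}\le1/2$, rearranging gives (7). ∎
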